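\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\hatell}{\widehat\ell}
\newcommand{\hath}{\widehat h}
\newcommand{\barh}{\overline h}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\bias}{\mathbf{bias}}
\newcommand{\ftrl}{\mathbf{ftrl}}
\newcommand{\noise}{\mathbf{noise}}

\title{Tight regret for cross-learning contextual bandits\\ under every context distribution}
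\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits with cross-learning, in which playing an arm reveals its loss in every context. For adversarial losses and i.i.d.\ contexts from an unknown distribution $\nu$, Schneider and Zimmert obtained regret $O(\sqrt{KT\log K\log(KT)})$, while the known lower bound is $\Omega(\sqrt{KT})$. We determine the minimax regret up to a universal constant, separately for every $\nu$. For $T\ge K(1+\log K)^2$ it is
\[
\Theta\Big(\sqrt{KT\,(1+H(\nu))}\Big),\qquad H(\nu)=\E_{c\sim\nu}\log\min\{K,1/\nu(\{c\})\}.
\]
A single algorithm attains this rate without knowing $\nu$, against adaptive adversaries, and it has a high-probability counterpart. The lower bound holds even if $\nu$ is known and the adversary is oblivious. In particular, the worst-case rate is $\sqrt{KT\log K}$. The method also improves the regret for partial cross-learning with an unknown distribution from $T^{2/3}$ to $\sqrt T$.

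The algorithm uses no importance weights. It estimates the loss of an arm by its latest observation, discounted at the fastest rate at which the probability of that arm could be falling.
\end{abstract}

\section{Introduction}

A contextual bandit learner sees a context, picks one of $K$ arms, and pays the loss of that arm. Often the outcome also shows what the same arm would have cost in other contexts. A bidder who learns that a bid has won, for instance, can evaluate that bid for any private value. \citet{balseiro} named this feedback \emph{cross-learning}. For adversarial losses and i.i.d.\ contexts from a known distribution $\nu$, they obtained regret $O(\sqrt{KT\log K})$ over $T$ rounds against all maps from contexts to arms.

\citet{sz} removed the need to know $\nu$. With the tuning they give, their main theorem bounds the expected regret against an oblivious adversary by $O(\sqrt{KT\log K\log(KT)})$. \citet{hh24} proved a $\widetilde O(\sqrt{KT})$ high-probability bound for the same algorithm, and \citet{hh25} extended it to feedback graphs on the arms. To our knowledge these are the best upper bounds available, and the best lower bound is the $\Omega(\sqrt{KT})$ bound for bandits without contexts \citep{auer}. Two questions remain. Does it cost anything not to know $\nu$? And do contexts cost anything at all?

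We answer both up to universal constants. The cost of contexts is a factor $\sqrt{1+H(\nu)}$, where $H(\nu)$ is the Shannon entropy of $\nu$ with each surprisal capped at $\log K$. Not knowing $\nu$ costs nothing more.
\begin{itemize}
\item An algorithm that is given only $K$ and $T$ has regret at most $14\sqrt{KT(1+H(\nu))}$, for every $\nu$ and every adaptive adversary (Theorem~\ref{thm:main}). When $H(\nu)=o(\log K)$, this also improves the bound for known distributions.
\item For every $\nu$ and every $T\ge K(1+\log K)^2$, each algorithm has regret at least $\frac1{250}\sqrt{KT(1+H(\nu))}$ on some fixed loss sequence, even if it knows $\nu$ (Theorem~\ref{thm:lower}).
\item With $C$ contexts, the worst case over $\nu$ is $\Theta\big(\min\{T,\sqrt{KT(1+\log\min\{K,C\})}\}\big)$ for all $K\ge2$, $C$ and $T$ (Corollary~\ref{cor:minimax}).
\end{itemize}

\paragraph{Techniques}
The algorithms above divide each observed loss by the probability of observing it, which depends on $\nu$. We instead keep charging an arm its latest observed loss until it is played again, so that the waiting time acts as the importance weight. This is the \emph{Counting Asleep Times} estimator of \citet{nv}, who used it for observation probabilities that are constant over time. Here these probabilities are driven by the learner and react to the estimates. Our main observation is that the estimates lie in $[0,1]$, so the probabilities drift slowly on every sample path, and a matching discount cancels the drift. To reach the entropy rate, we let frequent contexts learn faster than rare ones. The lower bound gives separate arms to each scale of context probabilities, and shows that a learner cannot focus its exploration for many contexts at once.

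\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Result & $\nu$ & Regret & Remarks\\
\midrule
\citet{balseiro} & known & $O(\sqrt{KT\log K})$ & expectation\\
\citet{sz} & unknown & $O(\sqrt{KT\log K\log(KT)})$ & oblivious, expectation\\
\citet{hh24} & unknown & $\widetilde O(\sqrt{KT\log(1/\delta)})$ & oblivious, prob.\ $1-\delta$\\
Theorem~\ref{thm:main} & unknown & $O(\sqrt{KT(1+H)})$ & adaptive, expectation\\
Theorem~\ref{thm:main} & unknown & $O(\sqrt{KT(1+H+\log(1/\delta))})$ & adaptive, prob.\ $1-\delta$\\
\midrule
\citet{auer} & known & $\Omega(\sqrt{KT})$ & every $\nu$\\
Theorem~\ref{thm:lower} & known & $\Omega(\sqrt{KT(1+H)})$ & every $\nu$\\
\bottomrule
\end{tabular}
\caption{Cross-learning with adversarial losses and i.i.d.\ contexts. Here $H=H(\nu)\le\log\min\{K,C\}$.}
\end{table}

\subsection{Applications}

{\bf Learning to bid in first-price auctions.} With win-or-lose feedback and an unknown value distribution, the theorem of \citet{sz} yields regret $O(T^{2/3}\log^{2/3}T)$ when the competing bids are fixed in advance. We obtain $O(T^{2/3}\log^{1/3}T)$, and competitors may react to the bidder's past values and bids. The known lower bound is $\Omega(T^{2/3})$ \citep{balseiro}.

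\medskip\noindent
{\bf Sleeping bandits.} For adversarial losses and i.i.d.\ sets of available arms, \citet{nv} gave an efficient algorithm with regret of order $T^{2/3}$, and \citet{sz} reached $O(\sqrt{KT\log K\log(KT)})$. We remove the factor $\log(KT)$. We also replace $\log K$ by at most one plus the expected logarithm of the number of available arms.

\medskip\noindent
{\bf Partial cross-learning.} \citet{balseiro} also let a graph on the contexts specify which losses an arm reveals. Let $\overline\lambda$ be the size of the largest acyclic subgraph, averaged over the arms. They obtain regret $\widetilde O((\overline\lambda KT)^{1/2})$ for known $\nu$, and $\widetilde O(\overline\lambda K^{1/3}T^{2/3})$ for unknown $\nu$ when all arms share one graph. The later works above assume complete cross-learning. We obtain $O((\overline\lambda KT\log K)^{1/2})$ for unknown $\nu$.

\section{Preliminaries}

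\paragraph{Notation}
We write $[K]=\{1,\dots,K\}$, and $\Delta(\calA)$ for the distributions on a finite set $\calA$. Logarithms are natural and $K\ge2$. The context space $\calC$ is a standard Borel space, and all functions are assumed measurable.

In round $t$, the adversary chooses $\ell_t:\calC\times[K]\to[0,1]$, possibly as a function of all earlier contexts and actions. A context $c_t\sim\nu$ is then drawn independently of everything so far. The learner sees $c_t$, plays $A_t$, pays $\ell_t(c_t,A_t)$, and observes the function $\ell_t(\cdot,A_t)$. We write $\E_t$ for the expectation conditioned on everything that precedes the draw of $c_t$, including $\ell_t$. For a fixed policy $\pi:\calC\to[K]$, let
\[
R(\pi)=\sum_{t=1}^T\big(\ell_t(c_t,A_t)-\ell_t(c_t,\pi(c_t))\big),\qquad \Reg=\sup_\pi\E[R(\pi)].
\]
For functions $p,y$ on $\calC\times[K]$, put $\ip{p,y}_\nu=\E_{c\sim\nu}\sum_kp(c,k)y(c,k)$.

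\paragraph{Non-uniform action sets}
As in \citet{sz}, the upper bounds allow each context $c$ to restrict both the learner and $\pi$ to a known nonempty set $\calA_c\subseteq[K]$. With the convention $1/0=\infty$, define the \emph{truncated entropy} by
\[
H(\nu)=\E_{c\sim\nu}[g(c)],\qquad g(c)=\log\min\big\{|\calA_c|,\,1/\nu(\{c\})\big\}.
\]
It is at most $\log K$, and it is at most the Shannon entropy of $\nu$. The lower bounds concern the unrestricted case $\calA_c=[K]$.

\subsection{Challenges to extending existing algorithms}

If the learner plays from $p_t(c_t,\cdot)$, it observes arm $k$ with probability
\[
f_{tk}=\E_{c\sim\nu}[p_t(c,k)].
\]
Past contexts cannot simply be averaged to estimate $f_{tk}$, because they have influenced $p_t$. \citet{sz} freeze the observation probabilities over epochs and estimate them from held-out contexts. Their analysis requires concentration for all arms in all epochs, which produces the factor $\log(KT)$. It also requires the losses to be independent of the held-out contexts, which can fail for an adaptive adversary.

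The factor $\log K$ is a separate obstacle, and it is present even for known $\nu$. Without contexts, the Tsallis regularizer removes it \citep{ab}, because the variance term becomes $\sum_k\sqrt{p_{tk}}\le\sqrt K$. With contexts, that term is $\sum_k\E_c[p_t(c,k)^{3/2}]/f_{tk}$. It approaches $K$ when different contexts concentrate on different arms.

\subsection{Our techniques}

\paragraph{Discounting the latest observation.}
Suppose first that an arm is observed with a constant probability $f$. Keep each observed loss as the estimate until the next observation, and multiply it by $e^{-\gamma}$ in every round. The expected total weight given to the loss of a fixed round is then
\[
f\sum_{j\ge1}(1-f)^{j-1}e^{-\gamma j}=\frac{f}{f+e^\gamma-1}.
\]
This is the bias of implicit exploration \citep{kocak,neu}, obtained without knowing $f$. We show that the same control persists when $f$ changes adaptively, provided $\gamma$ dominates the one-round decrease of $\log f$. The cost per round is of the order of the discount and drift rates, summed over the arms.

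\paragraph{Sharing the drift among contexts.}
Exponential weights moves each log-probability by $O(\eta)$ per round, for a total drift of $O(\eta K)$. The same total allows a few probabilities to move much faster. For $a\ge0$, let
\[
F_a(x)=\sum_k\int_0^{x_k}\log\frac{s}{1+as}\,ds .
\]
On the simplex, up to an additive constant, $F_0$ is the negative Shannon entropy and $F_a$ for $a>0$ is a rescaled negative Bose--Einstein entropy. A larger $a$ gives a smaller range and a larger drift.

\begin{lemma}\label{lem:reg}
Let $\calA$ be a set of $d\ge1$ arms, and let $a\ge0$ and $0<\eta\le1$.
\begin{enumerate}
\item[(i)] Every vertex $u$ of $\Delta(\calA)$ satisfies $F_a(u)-\min_{\Delta(\calA)}F_a\le1+\log\frac{d+a}{1+a}$.
\item[(ii)] Let $x$ and $x'$ minimize $\ip{\cdot,Y}+\eta^{-1}F_a$ and $\ip{\cdot,Y'}+\eta^{-1}F_a$ over $\Delta(\calA)$, where $Y'-Y\in[0,1]^{\calA}$. Then for all $k\in\calA$,
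\[
e^{-2\eta(1+ax_k)}\,x_k\le x_k'\le e^{2\eta(1+ax'_k)}\,x_k .
\]
\end{enumerate}
\end{lemma}

Suppose that context $c$ uses the parameter $a_c$, where $\sum_ca_c\le K$. By (ii), the total drift is still $O(\eta K)$. By (i), the choice $a_c\approx K\nu(\{c\})$ gives a range of about $1+g(c)$, whose mean is $1+H(\nu)$. It suffices to let $a_c$ be the number of times $c$ appears among $K$ samples.

\section{Main result and analysis}

\subsection{The algorithm}

Algorithm~\ref{alg} takes a learning rate $\eta$ and a list of reference contexts $\widetilde c_1,\dots,\widetilde c_n$, where $0\le n\le K$. Let $N_c$ be the multiplicity of $c$ in the list. In context $c$, the algorithm runs Follow the Regularized Leader (FTRL) with the regularizer $F_{N_c}$. We set $p_t(c,k)=0$ for $k\notin\calA_c$. The estimate $\hatell_t$ depends only on the rounds before $t$, so it can already be used in choosing $p_t$. All estimates take values in $[0,1]$.

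\begin{algorithm}[ht]
\caption{Cross-learning with discounted latest observations.}\label{alg}
\DontPrintSemicolon
\KwIn{$\eta>0$ and contexts $\widetilde c_1,\dots,\widetilde c_n$, with $0\le n\le K$.}
$\hatell_1\leftarrow0$\;
\For{$t=1,\dots,T$}{
Define $p_t(c,\cdot)=\argmin_{x\in\Delta(\calA_c)}\ \ip{x,\sum_{s=1}^{t}\hatell_s(c,\cdot)}+\eta^{-1}F_{N_c}(x)$\;
Observe $c_t$, play $A_t\sim p_t(c_t,\cdot)$, and observe $\ell_t(\cdot,A_t)$\;
\For{$k\in[K]$}{
$z_t(\cdot,k)\leftarrow\ell_t(\cdot,k)$ if $k=A_t$, and $z_t(\cdot,k)\leftarrow\hatell_t(\cdot,k)$ otherwise\;
$r_{tk}\leftarrow2\eta\big(1+\sum_{i=1}^np_t(\widetilde c_i,k)\big)$\;
$\hatell_{t+1}(\cdot,k)\leftarrow e^{-r_{tk}-\eta}\,z_t(\cdot,k)$\;
}
}
\end{algorithm}

The quality of a reference list is measured by
\[
h(c)=1+\log\frac{|\calA_c|+N_c}{1+N_c},\qquad \barh=\E_{c\sim\nu}[h(c)].
\]

\begin{theorem}\label{thm:core}
For every $\eta>0$, every list of at most $K$ reference contexts, and every adaptive adversary, Algorithm~\ref{alg} satisfies
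\[
\Reg\le\frac{\barh}{\eta}+14\eta KT+K .
\]
Moreover, for every $\pi$ and $\iota>0$, with probability at least $1-2e^{-\iota}$,
\[
R(\pi)\le\frac{\barh+\iota}{\eta}+14\eta KT+K+\sqrt{8T\iota}.
\]
\end{theorem}

With the empty list, the algorithm is exponential weights with the constant discount $e^{-3\eta}$. Since $\barh\le1+\log K$, the choice $\eta=\sqrt{(1+\log K)/(14KT)}$ already gives regret $O(\sqrt{KT\log K})$.

The \emph{tuned algorithm} has a confidence parameter $\iota\ge0$. It plays arbitrarily during the first $2K$ rounds and takes $c_1,\dots,c_K$ as its reference list. It then runs Algorithm~\ref{alg} on the remaining rounds with
\[
\eta=\sqrt{\frac{\hath+\iota}{14KT}},\qquad\text{where}\quad\hath=\frac1K\sum_{t=K+1}^{2K}h(c_t).
\]

\begin{theorem}\label{thm:main}
For every $\nu$, every $T$ and every adaptive adversary, the tuned algorithm with $\iota=0$ satisfies
\[
\Reg\le14\sqrt{KT(1+H(\nu))}.
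\]
For $\delta\in(0,1)$ and $\iota=\log(5/\delta)$, each fixed $\pi$ satisfies $R(\pi)\le35\sqrt{KT(1+H(\nu)+\iota)}$ with probability at least $1-\delta$.
\end{theorem}

The bound on $\Reg$ has the right order for every distribution.

\begin{theorem}\label{thm:lower}
Let $\calA_c=[K]$ for all $c$. Let $\nu$ be any distribution, and suppose that $g\le B$ holds $\nu$-almost surely (one may always take $B=\log K$). If $T\ge K(1+B)^2/(1+H(\nu))$, then for every algorithm, which may depend on $\nu$, there is a fixed loss sequence on which
\[
\Reg\ge\frac1{250}\sqrt{KT(1+H(\nu))}.
\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $\calA_c=[K]$ for all $c$, and let $C=|\calC|$, possibly infinite. For all $K\ge2$ and $T\ge1$, the minimax regret in the worst case over $\nu$ is
\[
\Theta\Big(\min\Big\{T,\sqrt{KT(1+\log\min\{K,C\})}\Big\}\Big).
\]
This holds for known or unknown $\nu$, and for oblivious or adaptive adversaries.
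\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and $H(\nu)\le\log\min\{K,C\}$. If $T<K$, the lower bound is Lemma~\ref{lem:auer}. Otherwise, let $C'$ be the largest positive integer with $C'\le\min\{K,C\}$ and $K(1+\log C')\le T$. Apply Theorem~\ref{thm:lower} to the uniform distribution on $C'$ contexts, with $B=H(\nu)=\log C'$. If $C'=\min\{K,C\}$, this is the claim. If not, then $T<K(1+\log(C'+1))\le2K(1+\log C')$, so the bound is $\Omega(T)$.
\end{proof}

\paragraph{Computational efficiency.}
For finite $\calC$, updating the estimates takes $O(K|\calC|)$ operations per round. In auctions the estimates are affine in the context, and in sleeping bandits they are constant, so $O(K)$ operations suffice. The distribution $p_t$ is needed only at $c_t$ and at the reference contexts. It is a softmax when $N_c=0$. Otherwise it is given by \eqref{eq:kkt} below, after solving one monotone scalar equation. In these two applications, the empty-list version therefore uses $O(K)$ time and memory per round. The tuned version also solves at most $K$ scalar equations per round, each with at most $K$ terms.

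\subsection{Analysis overview}

Fix $\pi$ and let $u(c,k)=\mathbb I(\pi(c)=k)$. Since $p_t(c,k)>0$ for all $k\in\calA_c$, we have $f_{tk}=0$ only if arm $k$ is almost surely unavailable. In the analysis we omit such arms, together with the null set of contexts in which they are available. Define
\[
D_t=\frac{\E_{c\sim\nu}\big[p_t(c,A_t)\,(\ell_t-\hatell_t)(c,A_t)\big]}{f_{t,A_t}},
\qquad
X_t=\ell_t(c_t,A_t)-\ell_t(c_t,\pi(c_t))-D_t .
\]
Here $D_t$ is a weighted average of numbers in $[-1,1]$, so $X_t\in[-2,2]$. Also $\E_t[D_t]=\ip{p_t,\ell_t-\hatell_t}_\nu$, and hence $\E_t[X_t]=\ip{p_t,\hatell_t}_\nu-\ip{u,\ell_t}_\nu$. This gives the identity
\begin{equation}\label{eq:decomp}
R(\pi)=\underbrace{\sum_{t=1}^TD_t}_{\bias_1}
+\underbrace{\sum_{t=1}^T\ip{u,\hatell_t-\ell_t}_\nu}_{\bias_2}
+\underbrace{\sum_{t=1}^T\ip{p_t-u,\hatell_t}_\nu}_{\ftrl}
+\underbrace{\sum_{t=1}^T(X_t-\E_t[X_t])}_{\noise}.
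\end{equation}
The four terms are handled as follows.
\begin{itemize}
\item $\bias_1$ measures how much the learner underestimates its own loss. Apart from drift and discounting, $D_t$ is the increment of a potential with values in $[0,K]$. The sum is $O(K+\eta KT)$ on every sample path.
\item $\bias_2$ measures how much the comparator's loss is overestimated. The discount ensures that $\hatell_t(c,k)/f_{tk}$ cannot grow between observations of arm $k$. This yields an exponential supermartingale.
\item $\ftrl$ is at most $\barh/\eta$. There is no variance term, because $p_t$ already uses $\hatell_t$.
\item $\noise$ is a martingale with bounded increments.
\end{itemize}
Appendix~\ref{app:upper} proves Theorems~\ref{thm:core} and~\ref{thm:main}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\section{Applications}

\subsection{Bidding in first-price auctions with unknown value distribution}

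A bidder draws a value $v_t\in[0,1]$ from $\nu$, bids $b_t\in[0,1]$, and earns $(v_t-b_t)\mathbb I(b_t\ge m_t)$. The highest competing bid $m_t$ may depend on all earlier rounds. The bidder observes only $\mathbb I(b_t\ge m_t)$, and competes with fixed maps from values to bids.

\begin{corollary}
For $T\ge2$, there is an efficient bidding algorithm with regret $O(T^{2/3}\log^{1/3}T)$.
\end{corollary}
\begin{proof}
We may assume that the comparator never bids above its value. Rounding its bids up to the grid $\{1/K,\dots,1\}$ then loses at most $1/K$ per round. On this grid, the losses $\frac12(1-(v-b)\mathbb I(b\ge m_t))$ lie in $[0,1]$, and the loss of the submitted bid is observed for all $v$. Theorem~\ref{thm:core} with the empty list gives total regret $O(T/K+\sqrt{KT\log K})$. Take $K=\lceil(T/\log T)^{1/3}\rceil$.
\end{proof}

\subsection{Sleeping bandits with stochastic action set}

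Here the context is the nonempty set $S\sim\nu$ of available arms. We have $\calA_S=S$, and the loss of an arm does not depend on $S$. Theorem~\ref{thm:main} applies directly.

\begin{corollary}
For sleeping bandits with an unknown availability distribution and an adaptive adversary, the tuned algorithm satisfies
\[
\Reg\le14\sqrt{KT\big(1+\E_{S\sim\nu}\log\min\{|S|,1/\nu(\{S\})\}\big)}.
\]
\end{corollary}

The losses used in Theorem~\ref{thm:lower} do not have the structure of auctions or sleeping bandits. We do not claim that the remaining logarithms in these two corollaries are necessary.

\subsection{Partial cross-learning}

Let $\calC$ be finite. Fix a directed graph on $\{(c,k):k\in\calA_c\}$ with a self-loop at every vertex. In round $t$, the learner now observes $\ell_t(v)$ exactly for the out-neighbors $v$ of $(c_t,A_t)$. Ignoring self-loops, let $\lambda$ be the size of the largest induced acyclic subgraph, and let $\alpha$ be the independence number. We run Algorithm~\ref{alg} with the empty list, setting $z_t(v)=\ell_t(v)$ at the observed vertices and $z_t(v)=\hatell_t(v)$ elsewhere.

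\begin{theorem}\label{thm:graph}
Let $Q=\min\{\lambda,\,1+2\alpha\log(1+T)\}$ and $\eta=\sqrt{(1+\log K)/(8QT)}$. For every $\nu$ and every adaptive adversary, $\Reg\le8\sqrt{QT(1+\log K)}$.
\end{theorem}

The proof is in Appendix~\ref{app:graph}. In the partial cross-learning model of \citet{balseiro}, the graph is a disjoint union of one graph per arm, so $\lambda=\overline\lambda K$. Their rate for known distributions is therefore attainable for unknown ones.

For complete cross-learning combined with a feedback graph on the arms, $\alpha$ is the independence number of that graph. We recover the $\widetilde O(\sqrt{\alpha T})$ bound of \citet{hh25} without its logarithmic dependence on $|\calC|$. Their result also covers strongly observable arms without self-loops, which ours does not.

\section{Conclusion}

For $T\ge K(1+\log K)^2$, the minimax regret of cross-learning with i.i.d.\ contexts is determined, up to a universal constant, by $K$, $T$ and the truncated entropy of the context distribution. Neither knowledge of the distribution nor obliviousness of the adversary changes its order. The exact logarithmic factors for first-price auctions and sleeping bandits remain open.

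\appendix

\section{Auxiliary lemmas}

The first two lemmas are standard.

\begin{lemma}[Be the leader; see \citealp{kv}]\label{lem:btl}
Let $x_t$ minimize $\ip{x,\sum_{s\le t}y_s}+\eta^{-1}F(x)$ over a simplex. Then every $u$ in the simplex satisfies $\sum_{t=1}^T\ip{x_t-u,y_t}\le\eta^{-1}(F(u)-\min F)$.
\end{lemma}
\begin{proof}
Let $V_t$ be the minimum value. Then $V_0=\eta^{-1}\min F$, $V_t\ge V_{t-1}+\ip{x_t,y_t}$, and $V_T\le\ip{u,\sum_ty_t}+\eta^{-1}F(u)$.
\end{proof}

\begin{lemma}[\citealp{auer}, Theorem 5.1]\label{lem:auer}
For $K\ge2$, $T\ge1$ and every randomized $K$-armed bandit algorithm, there is a fixed sequence of losses in $[0,1]^K$ on which the expected regret is at least $\frac1{20}\min\{\sqrt{KT},T\}$.
\end{lemma}

When $\calA_c=[K]$, this bound applies to cross-learning under any $\nu$. Indeed, if the losses do not depend on the context, the contexts only supply the learner with randomness.

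The next lemma compares a null distribution with a mixture of alternatives. \citet{chz} use such a comparison to obtain logarithmic factors in lower bounds for bandits with grouped feedback.

\begin{lemma}\label{lem:mix}
Let $P_0$ be the law of an $n\times M$ array of independent fair bits. For $i\in[M]$, let $P_i$ be the same law, except that the bits of column $i$ have mean $\frac12-\epsilon$. The total variation distance between $P_0$ and $\frac1M\sum_{i=1}^MP_i$ is at most $\frac12\big(e^{4n\epsilon^2}/M\big)^{1/2}$.
\end{lemma}
\begin{proof}
Under $P_0$, the likelihood ratios $L_i=dP_i/dP_0$ are independent. Each has mean $1$ and second moment $(1+4\epsilon^2)^n$. Their average $L$ thus has variance at most $e^{4n\epsilon^2}/M$. The distance equals $\frac12\E_{P_0}|L-1|$, so the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

The bound by $\lambda$ in the last lemma is due to \citet{alon17}, and the bound by $\alpha$ is a variant of an inequality of \citet{alon15}. We include a proof of the form we need.

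\begin{lemma}\label{lem:graph}
Let $\mu$ be a positive distribution on the vertices of a finite directed graph with all self-loops. Suppose that the graph has independence number at most $\alpha$, and that its induced acyclic subgraphs have size at most $\lambda$. Put $o(v)=\sum_{v'\to v}\mu(v')$. Then
\[
\sum_v\frac{\mu(v)}{o(v)+1/T}\le\min\{\lambda,\,1+2\alpha\log(1+T)\}.
\]
\end{lemma}
\begin{proof}
Give the vertices independent exponential clocks with rates $\mu(v)$. Vertex $v$ rings first among its in-neighbors with probability $\mu(v)/o(v)$. The vertices that do so induce an acyclic subgraph. Hence $\sum_v\mu(v)/o(v)\le\lambda$.

Next let $U_x=\{v:o(v)\le x\}$. For $v\in U_x$, let $d(v)$ be the mass of the vertices of $U_x$ that are adjacent to $v$ in either direction, including $v$. The same clock argument gives $\sum_{v\in U_x}\mu(v)/d(v)\le\alpha$. By Cauchy--Schwarz,
\[
\mu(U_x)^2\le\alpha\sum_{v\in U_x}\mu(v)d(v)\le2\alpha\sum_{v\in U_x}\mu(v)o(v)\le2\alpha x\,\mu(U_x).
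\]
Use $\mu(U_x)\le2\alpha x$ for $x\le1$ and $\mu(U_x)\le1$ for $x>1$ to obtain
\[
\sum_v\frac{\mu(v)}{o(v)+1/T}=\int_0^\infty\frac{\mu(U_x)}{(x+1/T)^2}\,dx\le2\alpha\log(1+T)+1.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:reg}}

\begin{proof}
Write $F_a(x)=\sum_k\phi(x_k)$. The derivative $\phi'(s)=-\log(a+1/s)$ is strictly increasing, and it tends to $-\infty$ as $s\to0$.

(i) By convexity and symmetry, the uniform distribution minimizes $F_a$. Therefore
\[
F_a(u)-\min F_a=\phi(1)-d\,\phi(1/d)=\int_0^1\big(\phi'(s)-\phi'(s/d)\big)\,ds=\int_0^1\log\frac{as+d}{as+1}\,ds .
\]
The last fraction is at most $\frac{a+d}{s(a+1)}$, and $\int_0^1\log(1/s)\,ds=1$.

(ii) The minimizers are unique and have positive coordinates. The first-order conditions give constants $Z,Z'>0$ such that, for all $k\in\calA$,
\begin{equation}\label{eq:kkt}
w_k:=a+\frac1{x_k}=Ze^{\eta Y_k},\qquad w'_k:=a+\frac1{x'_k}=Z'e^{\eta Y'_k}.
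\end{equation}
The ratios $w'_k/w_k$ are thus within a factor $e^\eta$ of one another. Since $x$ and $x'$ both sum to one, some ratio is at most $1$ and some ratio is at least $1$. So all of them lie in $[e^{-\eta},e^\eta]$. As $e^\eta-1\le2\eta$,
\[
\frac{x_k}{x'_k}=1+x_k(w'_k-w_k)=1+(1+ax_k)\Big(\frac{w_k'}{w_k}-1\Big)\le e^{2\eta(1+ax_k)}.
\]
Exchanging $x$ and $x'$ in this computation gives the other inequality.
\end{proof}

\section{Detailed proof of Theorems~\ref{thm:core} and~\ref{thm:main}}\label{app:upper}

Theorem~\ref{thm:core} is trivial for $\eta>1$, because $R(\pi)\le T$. We therefore assume $\eta\le1$ in its proof and in Lemmas~\ref{lem:drift}--\ref{lem:bias2}. Quantities with index $T+1$ are defined by the same formulas as in the algorithm.

\subsection{Drift of the observation probabilities}

\begin{lemma}\label{lem:drift}
On every sample path, $\sum_kr_{tk}\le4\eta K$ for all $t$. Moreover, for all $t$, $c$ and $k$,
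\[
e^{-r_{tk}}p_t(c,k)\le p_{t+1}(c,k)\le e^{r_{t+1,k}}p_t(c,k),
\qquad
e^{-r_{tk}}f_{tk}\le f_{t+1,k}\le e^{r_{t+1,k}}f_{tk}.
\]
\end{lemma}
\begin{proof}
We have $\sum_{k=1}^Kr_{tk}=2\eta(K+n)\le4\eta K$. Since $c$ appears $N_c$ times in the list, $2\eta(1+N_c\,p_t(c,k))\le r_{tk}$ for all $t$. The cumulative estimates that define $p_t$ and $p_{t+1}$ differ by $\hatell_{t+1}$, which takes values in $[0,1]$. Lemma~\ref{lem:reg}(ii) now gives the bounds on $p_{t+1}$. Their exponents do not depend on $c$, so averaging over $c\sim\nu$ gives the bounds on $f_{t+1,k}$.
\end{proof}

\subsection{Implications for the bias terms}

\begin{lemma}\label{lem:bias1}
Almost surely, $\bias_1\le K+13\eta KT$.
\end{lemma}
\begin{proof}
Define
\[
\Psi_{tk}=\frac{\E_{c\sim\nu}[p_t(c,k)\hatell_t(c,k)]}{f_{tk}},\qquad
\Psi^+_{tk}=\frac{\E_{c\sim\nu}[p_t(c,k)z_t(c,k)]}{f_{tk}}.
\]
Both are weighted averages of numbers in $[0,1]$, and $\Psi_{1k}=0$. The functions $z_t$ and $\hatell_t$ differ only at arm $A_t$, so $D_t=\sum_k(\Psi^+_{tk}-\Psi_{tk})$. Lemma~\ref{lem:drift} and the update rule give
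\[
\Psi_{t+1,k}\ge\frac{e^{-r_{tk}}\,e^{-r_{tk}-\eta}}{e^{r_{t+1,k}}}\,\Psi^+_{tk}\ge\Psi^+_{tk}-(2r_{tk}+r_{t+1,k}+\eta),
\]
where the last step uses $e^{-s}\ge1-s$ and $\Psi^+_{tk}\in[0,1]$. Summing over $k$ yields $D_t\le\sum_k(\Psi_{t+1,k}-\Psi_{tk})+13\eta K$. The sum over $t$ telescopes, and $\sum_k\Psi_{T+1,k}\le K$.
\end{proof}

\begin{lemma}\label{lem:bias2}
We have $\E[\exp(\eta\,\bias_2)]\le e^{\eta^2T}$. Consequently $\E[\bias_2]\le\eta T$, and $\bias_2\le\eta T+\iota/\eta$ with probability at least $1-e^{-\iota}$.
\end{lemma}
\begin{proof}
Fix a context $c$, let $k=\pi(c)$, and put
\[
y_t=\frac{\eta\,\hatell_t(c,k)}{f_{tk}}\ge0,\qquad \xi_t=\eta\big(\hatell_t(c,k)-\ell_t(c,k)\big)\in[-\eta,\eta].
\]
Both are determined before $c_t$ is drawn. By Lemma~\ref{lem:drift}, the factor $e^{-r_{tk}}$ in the update offsets any decrease of $f_{tk}$. That is,
\[
y_{t+1}\le e^{-\eta}\,\frac{\eta\,z_t(c,k)}{f_{tk}}.
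\]
Arm $k$ is played with conditional probability $f_{tk}$, so
\[
\E_t\Big[\frac{\eta\,z_t(c,k)}{f_{tk}}\Big]=\frac{\eta}{f_{tk}}\Big((1-f_{tk})\hatell_t(c,k)+f_{tk}\ell_t(c,k)\Big)=y_t-\xi_t .
\]
In particular, $y_t-\xi_t\ge0$. Using $\xi_t\le\eta$, and $e^s\le1+s+s^2$ for $|s|\le1$, we get
\[
\E_t\big[e^{\xi_t}(1+y_{t+1})\big]\le e^{\xi_t}+e^{\xi_t-\eta}(y_t-\xi_t)\le e^{\xi_t}+y_t-\xi_t\le1+y_t+\eta^2\le e^{\eta^2}(1+y_t).
\]
Thus $(1+y_t)\exp\big(\sum_{s<t}(\xi_s-\eta^2)\big)$ is a nonnegative supermartingale that starts at $1$. It follows that $\E[\exp(\sum_{t\le T}\xi_t)]\le e^{\eta^2T}$.

Finally, $\eta\,\bias_2$ is the average of $\sum_t\xi_t$ over $c\sim\nu$. Jensen's inequality and Fubini's theorem give the first claim. The other two follow from the inequalities of Jensen and Markov.
\end{proof}

\subsection{The first $2K$ rounds}

Write $H=H(\nu)$. For the tuned algorithm, $\barh$ is a function of $c_1,\dots,c_K$. Let $\E'$ denote the expectation conditioned on these $K$ contexts.

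\begin{lemma}\label{lem:tune}
The tuned algorithm satisfies:
\begin{enumerate}
\item[(i)] $\E[\exp(\barh-H)]\le2e$;
\item[(ii)] $\E'[\hath]=\barh$ and $\E'[1/\hath]\le2/\barh$;
\item[(iii)] $\E'[\exp(\hath)]\le\exp(2\barh)$ and $\E'[\exp(-\hath)]\le\exp(-\barh/2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $c$ and let $q=\nu(\{c\})$. We always have
\[
e^{h(c)-1}=1+\frac{|\calA_c|-1}{1+N_c}\le|\calA_c|.
\]
The count $N_c$ is binomial with parameters $K$ and $q$. If $q>0$, then $\E[1/(1+N_c)]=\frac{1-(1-q)^{K+1}}{(K+1)q}$, and so $\E[e^{h(c)-1}]\le1+1/q\le2/q$. In all cases, $\E[e^{h(c)-g(c)}]\le2e$. Now average over $c\sim\nu$ and apply Jensen's inequality.

(ii) Let $h_i=h(c_{K+i})$ for $i\in[K]$, and let $h_0$ be one more independent copy. Under $\E'$ these variables are i.i.d.\ with mean $\barh$, which gives the first claim. They take values in $[1,1+\log K]\subseteq[1,K]$, so $h_0\le\sum_{i=1}^Kh_i$. By symmetry,
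\[
\E'\Big[\frac{\barh}{\hath}\Big]=\E'\Big[\frac{Kh_0}{\sum_{i=1}^Kh_i}\Big]\le\E'\Big[\frac{2Kh_0}{\sum_{i=0}^Kh_i}\Big]=\frac{2K}{K+1}\le2.
\]

(iii) Under $\E'$, $\hath$ is the sum of the independent variables $h_i/K\in[0,1]$. Apply $e^s\le1+2s$ and $e^{-s}\le1-s/2$, which hold on $[0,1]$, to each of them.
\end{proof}

\subsection{Combining the pieces}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
We bound the terms of \eqref{eq:decomp}. Applying Lemma~\ref{lem:btl} and Lemma~\ref{lem:reg}(i) in each context and averaging gives $\ftrl\le\barh/\eta$. The term $\noise$ has mean zero. Since $X_t\in[-2,2]$, the Azuma--Hoeffding inequality gives $\noise\le\sqrt{8T\iota}$ with probability at least $1-e^{-\iota}$. Adding the bounds of Lemmas~\ref{lem:bias1} and~\ref{lem:bias2} proves both statements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T\le2K$, then $R(\pi)\le T\le\sqrt{2KT}$. So assume $T>2K$, which implies $3K\le2.2\sqrt{KT}$. The first $2K$ rounds contribute at most $2K$ to the regret. We condition on them and apply Theorem~\ref{thm:core} to the remaining rounds.

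For $\iota=0$, Jensen's inequality and Lemma~\ref{lem:tune}(ii) give
\[
\E[R(\pi)]\le3K+\sqrt{14KT}\;\E\big[\barh\,\hath^{-1/2}+\hath^{1/2}\big]\le3K+(1+\sqrt2)\sqrt{14KT\,\E[\barh]}.
\]
By Lemma~\ref{lem:tune}(i), $\E[\barh]\le H+\log(2e)\le1.7(1+H)$. The first claim follows, since $2.2+(1+\sqrt2)\sqrt{23.8}<14$.

Now let $\iota=\log(5/\delta)$. By Lemma~\ref{lem:tune}(i), (iii) and Markov's inequality, each of
\[
\barh\le H+1.7+\iota,\qquad \hath\le2\barh+\iota,\qquad \hath\ge\barh/2-\iota
\]
fails with probability at most $e^{-\iota}$. When all three hold, $s=\hath+\iota$ satisfies $\barh+\iota\le3s$ and $s\le4(1+H+\iota)$. Hence, with probability at least $1-5e^{-\iota}=1-\delta$,
\[
R(\pi)\le3K+4\sqrt{14KTs}+\sqrt{8T\iota}\le\big(2.2+8\sqrt{14}+2\big)\sqrt{KT(1+H+\iota)}.
\]
The constant is less than $35$.
\end{proof}

\section{Detailed proof of Theorem~\ref{thm:lower}}\label{app:lower}

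Write $H=H(\nu)$. Since $H\le B$, the assumption implies $T\ge K$. If $H<67$, the theorem follows from Lemma~\ref{lem:auer}, because $20\sqrt{68}<250$. From now on we assume $H\ge67$, so that $K\ge e^{67}$.

\subsection{Splitting the contexts and the arms}

For $b\in\{32,64,128,\dots\}$, let $G_b=\{c:b\le g(c)<2b\}$ and $w_b=\nu(G_b)$. We keep the scales $J=\{b:w_b\ge e^{-b/2}\}$ and put $S=\sum_{b\in J}bw_b$. Then
\[
S\le H\le32+2S+\sum_{b\notin J}2be^{-b/2}\le33+2S,
\]
and therefore
\begin{equation}\label{eq:S}
\frac{1+H}4\le S\le\log K .
\end{equation}
Each $b\in J$ satisfies $b\le\min\{B,\log K\}$. For $b\in J$, define
\[
m_b=\Big\lfloor\frac{(K-1)bw_b}{S}\Big\rfloor,\qquad
M_b=\lfloor e^{b/4}\rfloor,\qquad
n_b=\Big\lceil\frac{20w_bT}{m_b}\Big\rceil,\qquad
\epsilon_b=\sqrt{\frac{b}{32n_b}} .
\]
At scale $b$, these will be the number of arms, the number of cells of contexts, a threshold on the number of pulls, and the gap.

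The function $xe^{-x/2}$ decreases on $[2,\infty)$, so $Kbw_b/S\ge Kbe^{-b/2}/\log K\ge\sqrt K$. Also $m_b\ge Kbw_b/S-2$. Hence
\begin{equation}\label{eq:m}
\frac{Kbw_b}{2S}\le m_b\le\frac{Kbw_b}{S},\qquad\frac{M_b}{m_b}\le2K^{-1/4}.
\end{equation}
By \eqref{eq:S} and the assumption on $T$, we have $w_bT/m_b\ge TS/(Kb)\ge(1+B)^2/(4b)\ge b/4$. It follows that
\begin{equation}\label{eq:n}
5b\le n_b\le\frac{21w_bT}{m_b}\le\frac{42TS}{Kb},\qquad
\frac b{37}\sqrt{\frac K{TS}}\le\epsilon_b\le\frac1{12}.
\end{equation}

Choose disjoint sets of arms $\calK_b$ of sizes $m_b$, for $b\in J$. At least one arm is left over, and we call the leftover arms \emph{neutral}.

Every point of $G_b$ has mass at most $e^{-b}\le w_b/M_b$. We can therefore cut $G_b$ into finitely many measurable pieces of mass at most $w_b/M_b$. Assign these pieces one at a time to the currently lightest of $M_b$ cells. The lightest cell always has mass at most $w_b/M_b$. We thus obtain a partition of $G_b$ into cells $G_{b,1},\dots,G_{b,M_b}$ with
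\begin{equation}\label{eq:cells}
\nu(G_{b,i})\le2w_b/M_b .
\end{equation}

\subsection{The random instance}

Each arm $k\in\calK_b$ independently receives a hidden label $\sigma_k$. The label equals each $i\in[M_b]$ with probability $1/m_b$, and it equals $0$ otherwise. Given the labels, the losses are as follows.
\begin{itemize}
\item A neutral arm has loss $\frac12$ in every context.
\item An arm $k\in\calK_b$ has loss $1$ outside $G_b$.
\item On the cell $G_{b,i}$, an arm $k\in\calK_b$ has one Bernoulli loss per round, with mean $\frac12-\epsilon_b\mathbb I(\sigma_k=i)$. These bits are independent across rounds, arms and cells.
\end{itemize}
All labels and losses are drawn before play, independently of the contexts.

Call round $t$ a \emph{match at scale $b$} if $A_t\in\calK_b$, $\sigma_{A_t}\ne0$ and $c_t\in G_{b,\sigma_{A_t}}$. Let $U_b$ be the number of these rounds. Let $W_b$ be the number of rounds with $A_t\in\calK_b$ and $c_t\notin G_b$.

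\begin{lemma}\label{lem:match}
For every algorithm and every $b\in J$, we have $\E[U_b]\le0.31\,w_bT+0.1\,\E[W_b]$.
\end{lemma}
\begin{proof}
For $k\in\calK_b$, let $E_k$ be the event that arm $k$ is pulled at least $n_b$ times. We first show that a nonzero label hardly raises the probability of $E_k$.

Given the labels, the losses are independent across arms and i.i.d.\ over time. We may therefore let the $j$-th pull of each arm return the $j$-th entry of a sequence drawn in advance for that arm. This leaves the joint law of the labels and the interaction unchanged. The event $E_k$ is then determined by the first $n_b$ entries for arm $k$, together with the contexts, the learner's randomness and the sequences of the other arms. These last three are jointly independent of the label and the sequence of arm $k$. By Lemma~\ref{lem:mix} and $M_b\ge e^{b/4}/2$,
\[
\big|\bbP(E_k\mid\sigma_k\neq0)-\bbP(E_k\mid\sigma_k=0)\big|\le\frac12\sqrt{\frac{e^{b/8}}{M_b}}\le\frac12\sqrt{2e^{-4}}<0.1 .
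\]
Since $\bbP(E_k)$ lies between the two conditional probabilities,
\begin{equation}\label{eq:Ek}
\bbP(E_k,\ \sigma_k\ne0)\le\frac{M_b}{m_b}\big(\bbP(E_k)+0.1\big).
\end{equation}
The expected number of pulls of arms in $\calK_b$ is at most $w_bT+\E[W_b]$, so
\begin{equation}\label{eq:count}
\sum_{k\in\calK_b}\bbP(E_k)\le\frac{w_bT+\E[W_b]}{n_b}.
\end{equation}

Call a match \emph{early} if it is among the first $n_b$ pulls of its arm, and \emph{late} otherwise. In expectation, $M_b$ arms of $\calK_b$ have a nonzero label. By \eqref{eq:m} and \eqref{eq:n}, the expected number of early matches is at most
\[
n_bM_b\le42K^{-1/4}w_bT\le0.01\,w_bT .
\]

A late match in round $t$ requires $c_t\in G_{b,\sigma_k}$ for some $k\in\calK_b$ with $\sigma_k\neq0$ that was pulled at least $n_b$ times before round $t$. The context $c_t$ is independent of the labels and of the past. By \eqref{eq:cells}, a late match in round $t$ thus has probability at most $\frac{2w_b}{M_b}\sum_{k\in\calK_b}\bbP(E_k,\sigma_k\ne0)$. By \eqref{eq:Ek} and \eqref{eq:count}, the expected number of late matches is at most
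\[
\frac{2w_bT}{m_b}\Big(\frac{w_bT+\E[W_b]}{n_b}+0.1\,m_b\Big)\le0.3\,w_bT+0.1\,\E[W_b],
\]
where we used $m_bn_b\ge20w_bT$. Adding the two bounds proves the lemma.
\end{proof}

\subsection{Combining the pieces}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given the labels, the losses of round $t$ are independent of $(c_t,A_t)$. The learner's expected total loss is therefore
\[
\frac T2+\sum_{b\in J}\Big(\frac12\E[W_b]-\epsilon_b\E[U_b]\Big).
\]
Define a policy $\pi_\sigma$ as follows. On $G_{b,i}$ it plays an arm of $\calK_b$ with label $i$, if there is one. In all other cases it plays a neutral arm. Each cell has such an arm with probability $1-(1-1/m_b)^{m_b}\ge0.63$. The expected total loss of $\pi_\sigma$ is thus at most $T/2-0.63\sum_{b\in J}\epsilon_bw_bT$. By Lemma~\ref{lem:match}, \eqref{eq:n} and \eqref{eq:S},
\begin{align*}
\E[R(\pi_\sigma)]&\ge\sum_{b\in J}\Big(0.32\,\epsilon_bw_bT+\Big(\frac12-\frac{\epsilon_b}{10}\Big)\E[W_b]\Big)\\
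&\ge\frac{0.32}{37}\sqrt{\frac{KT}S}\sum_{b\in J}bw_b=\frac{0.32}{37}\sqrt{KTS}\ge\frac1{250}\sqrt{KT(1+H)}.
\end{align*}
For some realization of the labels and losses, the conditional expectation of $R(\pi_\sigma)$ is at least this large. That realization fixes both the loss sequence and the policy.
\end{proof}

\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

\begin{proof}
The bound is trivial if $Q>T$ or $\eta>1$, so assume otherwise. Delete the contexts of probability zero, which increases neither $\lambda$ nor $\alpha$. For a vertex $v=(c,k)$, let $\mu_t(v)=\nu(\{c\})p_t(c,k)$. The conditional probability of observing $v$ in round $t$ is $o_t(v)=\sum_{v'\to v}\mu_t(v')$. With the empty list, $r_{tk}=2\eta$. By Lemma~\ref{lem:reg}(ii), both $\mu_t(v)$ and $o_t(v)$ change by a factor in $[e^{-2\eta},e^{2\eta}]$ in each round. We have
\[
\E[R(\pi)]=\E\sum_t\ip{p_t,\ell_t-\hatell_t}_\nu+\E[\bias_2]+\E[\ftrl].
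\]
As before, $\ftrl\le(1+\log K)/\eta$. The proof of Lemma~\ref{lem:bias2} uses only two facts about $f_{tk}$: it is the positive conditional probability of observing $\ell_t(c,k)$, and $f_{t+1,k}\ge e^{-r_{tk}}f_{tk}$. Both hold for $o_t(c,k)$, so $\E[\bias_2]\le\eta T$.

For the first term, let
\[
\Psi_t=\sum_v\frac{\mu_t(v)\hatell_t(v)}{o_t(v)+1/T},\qquad\Psi_t^+=\sum_v\frac{\mu_t(v)z_t(v)}{o_t(v)+1/T}.
\]
By Lemma~\ref{lem:graph}, both lie in $[0,Q]$. The drift bounds and $\hatell_{t+1}=e^{-3\eta}z_t$ give $\Psi_{t+1}\ge e^{-7\eta}\Psi_t^+\ge\Psi^+_t-7\eta Q$. Using Lemma~\ref{lem:graph} once more,
\[
\E_t[\Psi_t^+]-\Psi_t=\sum_v\frac{\mu_t(v)\,o_t(v)}{o_t(v)+1/T}\big(\ell_t(v)-\hatell_t(v)\big)\ge\ip{p_t,\ell_t-\hatell_t}_\nu-\frac QT .
\]
Summing over $t$ yields $\E\sum_t\ip{p_t,\ell_t-\hatell_t}_\nu\le2Q+7\eta QT$. Since $1\le Q\le T$,
\[
\Reg\le\frac{1+\log K}\eta+8\eta QT+2Q\le8\sqrt{QT(1+\log K)}.\qedhere
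\]
\end{proof}

\end{document}
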